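# A Short Proof of the Correspondence Between Maximally Efficient Faces in Multiple Objective Convex Programs with Linear Criterion Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson proved that when finitely many linear criteria are maximized over a nonempty convex set in $\mathbb{R}^n$, the criterion map induces a one-to-one correspondence between the maximally efficient faces of the decision set and those of the outcome set. This article gives a short proof of that theorem directly from the definitions. The proof rests on one cone of feasible directions and one algebraic identity. It uses no relative interiors, separation theorems, dimension arguments or maximality principles. It therefore also applies to linear criterion maps between arbitrary real vector spaces, with domination defined by any cone that omits the origin. For concave criteria the theorem fails as stated, but the same argument gives a version in which the faces of the decision set are replaced by efficient convex sets on which the criteria are affine.

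**Key words:** Multiple objective mathematical programming, efficient points, maximally efficient faces, outcome set, convex geometry.

## 1. Introduction

In a multiple objective convex program with linear criterion functions, several linear functions are to be maximized at once over a convex set. We write this problem, denoted (MLC), as

$$\text{VMAX: } Dx, \quad \text{subject to } x \in X,$$

where $D$ is a real $p\times n$ matrix and the *decision set* $X\subseteq\mathbb{R}^n$ is nonempty and convex. It need not be closed or bounded. The convex set $Y=D[X]=\{Dx \mid x\in X\}$ is the *outcome set*. For any $Z\subseteq\mathbb{R}^p$, let

$$Z_E=\{\overline z\in Z \mid z\in Z \text{ and } z\geqslant \overline z \text{ imply } z=\overline z\}.$$

The *efficient outcome set* is $Y_E$, and the *efficient decision set* is

$$X_E=\{x\in X \mid Dx\in Y_E\}. \tag{1}$$

These two sets are usually nonconvex, and it is customary to describe them through the faces that they contain (see, for instance, [3, 4, 10]). The image of an efficient face of $X$ need not be a face of $Y$. Nevertheless, Benson [2, Theorems 4.2–4.4] showed that taking images and pre-images under $D$ matches the *maximally* efficient faces of $X$ and of $Y$ in a one-to-one manner. The polyhedral case is due to Dauer and Gallagher [4].

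Benson's is the only proof of the general theorem that we know. It first shows that a face is efficient as soon as one of its relative interior points is. It then enlarges a convex set of efficient decisions to an efficient face. This step needs the existence of relative interior points and two theorems on facial structure [7, Theorems 18.1 and 18.2]. The proof of the converse direction uses, in addition, the fact that every efficient face lies in a maximally efficient one.

In this article we will retain Benson's idea of enlarging a convex efficient set to a face, but we will do so in outcome space, by an explicit formula. All of the ingredients just listed then become unnecessary, and each direction of the theorem takes a few lines.

The formula has antecedents in convex geometry. Díaz Millán and Roshchina [5, Proposition 2.4] describe the smallest face containing a point by means of the cone of feasible directions at that point. The closest work is that of Scott [8, Theorems 3.20 and 5.13], who describes faces, including faces generated by convex sets, as sets of least elements for suitable preorders. The face that we use is of this kind, and we claim no novelty for that description. Cones generated by translates of the outcome set are also familiar from the theory of proper efficiency [1]. Our contribution is to observe that a single such cone certifies both that the enlarged set is a face and that it is efficient, and to derive the whole correspondence from this.

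A different route could be assembled from an argument of Weis and Shirokov [9, proof of Theorem 1], which shows that a maximal convex subset of an extreme set is a face. One would have to check that $Y_E$ is an extreme set and obtain maximal convex subsets from Zorn's lemma. The proof below needs neither step, and it invokes none of the results cited above.

The article proceeds as follows. Section 2 fixes the terminology and records an elementary fact about pre-images. Section 3 contains the proof of the theorem. Section 4 carries the argument over to general vector spaces and to concave criteria, and Section 5 gives some conclusions.

## 2. Notation and Preliminaries

A nonempty subset $H$ of a convex set $U$ is a *face* of $U$ when, for all $a,b\in U$ and $\lambda\in(0,1)$,

$$\lambda a+(1-\lambda)b\in H \quad\text{if and only if}\quad a,b\in H. \tag{2}$$

The "if" part says that $H$ is convex, so this is the usual definition, with the empty face excluded.

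A face of $X$ is *efficient* when it is contained in $X_E$. A face of a convex set $Z\subseteq\mathbb{R}^p$ is *efficient* when it is contained in $Z_E$. In either case, an efficient face is *maximally efficient* when no other efficient face contains it. For $G\subseteq Y$, let

$$G^*=\{x\in X \mid Dx\in G\}.$$

PROPOSITION 2.1. *If $G$ is an efficient face of $Y$, then $D[G^*]=G$, and $G^*$ is an efficient face of $X$.*

*Proof.* Since $G\subseteq D[X]$, we have $D[G^*]=G$, and in particular $G^*\neq\emptyset$. By (1), $G^*\subseteq X_E$. Since $D$ is linear, condition (2) for $G^*$ at $a,b\in X$ is just condition (2) for $G$ at $Da,Db\in Y$. □

## 3. Efficient Faces and Their Correspondence

We begin with the construction of the enlarged face.

LEMMA 3.1. *Let $Z\subseteq\mathbb{R}^p$ be convex. Then every nonempty convex set $C\subseteq Z_E$ is contained in an efficient face of $Z$.*

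*Proof.* Define

$$T=\{t(z-c) \mid t>0,\ z\in Z,\ c\in C\},\qquad G=\{g\in Z \mid z-g\in T \text{ for all } z\in Z\}.$$

Clearly $C\subseteq G$. The cone $T$ consists of the positive multiples of points of the convex set $Z-C$, so it is convex. Hence $G$, which is the intersection of $Z$ with the convex sets $z-T$, $z\in Z$, is convex.

To see that $G$ is a face, let $g=\lambda a+(1-\lambda)b\in G$, where $a,b\in Z$ and $\lambda\in(0,1)$. For every $z\in Z$, the point $\lambda z+(1-\lambda)b$ lies in $Z$, so that

$$\lambda(z-a)=[\lambda z+(1-\lambda)b]-g\in T. \tag{3}$$

Dividing by $\lambda$ gives $z-a\in T$. Thus $a\in G$, and by symmetry $b\in G$.

To see that $G$ is efficient, let $g\in G$ and $z\in Z$ satisfy $z\geqslant g$. Write $z-g=t(z'-c)$ with $t>0$, $z'\in Z$ and $c\in C$. Then $z'\geqslant c$. Since $c\in Z_E$, we obtain $z'=c$, and so $z=g$. □

We can now prove Benson's theorem. Parts (a), (b) and (c) are Theorems 4.2, 4.3 and 4.4 of [2], respectively.

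THEOREM 3.1. *In problem (MLC), the following statements hold.*

(a) *If $F$ is a maximally efficient face of $X$, then $D[F]$ is a maximally efficient face of $Y$.*

(b) *If $G$ is a maximally efficient face of $Y$, then $G^*$ is a maximally efficient face of $X$.*

(c) *The maps $F\mapsto D[F]$ and $G\mapsto G^*$ are mutually inverse bijections between the maximally efficient faces of $X$ and those of $Y$.*

*Proof.* For any efficient face $F$ of $X$, the set $D[F]$ is a nonempty convex subset of $Y_E$. By Lemma 3.1,

$$D[F]\subseteq H \quad\text{for some efficient face } H \text{ of } Y. \tag{4}$$

(a) Let $H$ be *any* efficient face of $Y$ containing $D[F]$; by (4), there is one. Then $F\subseteq H^*$, and $H^*$ is an efficient face of $X$ by Proposition 2.1. Maximality gives $F=H^*$, and hence $D[F]=H$. Therefore $D[F]$ is an efficient face, no other efficient face contains it, and $(D[F])^*=F$.

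(b) By Proposition 2.1, $G^*$ is an efficient face of $X$ and $D[G^*]=G$. Let $F$ be any efficient face of $X$ containing $G^*$, and take $H$ as in (4). Then $G\subseteq D[F]\subseteq H$. Maximality gives $G=H$, and hence $F\subseteq G^*$. Therefore $F=G^*$.

(c) This follows from (a), (b) and the identities $(D[F])^*=F$ and $D[G^*]=G$ obtained in their proofs. □

REMARK 3.1. It matters that the cone $T$ in Lemma 3.1 is not replaced by its closure, as the next example shows.

EXAMPLE 3.1. Let $Z$ be the closed unit disc in $\mathbb{R}^2$, and let $C=\{(1,0)\}\subseteq Z_E$. Then $T=\{u\in\mathbb{R}^2 \mid u_1<0\}\cup\{0\}$ and $G=C$. The closure of $T$ contains the nonnegative vector $(0,1)$. The last step of the proof of Lemma 3.1 depends on the fact that $T$ itself contains no nonzero nonnegative vector.

## 4. General Orderings and Concave Criteria

The results in this section are by-products of the argument above and are not needed for Theorem 3.1.

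THEOREM 4.1. *Let $D:V\to W$ be a linear map between real vector spaces, let $X\subseteq V$ be nonempty and convex, and let $Y=D[X]$. Let $P\subseteq W\backslash\{0\}$ be closed under multiplication by positive scalars. For $Z\subseteq W$, put*

$$Z_E=\{\overline z\in Z \mid z-\overline z\notin P \text{ for all } z\in Z\},$$

*and define $X_E$ by (1). Then statements (a)–(c) of Theorem 3.1 hold.*

*Proof.* The proofs in Sections 2 and 3 never use the dimension, and they use the ordering only in the last paragraph of the proof of Lemma 3.1. Replace that paragraph as follows. If $g\in G$, $z\in Z$ and $z-g\in P$, write $z-g=t(z'-c)$ as before. Then $z'-c\in P$, which contradicts $c\in Z_E$. □

Taking $P$ to be the interior of the nonnegative orthant in $\mathbb{R}^p$, for instance, gives the correspondence for weakly efficient faces. The following example, a variant of [9, Example 2], shows that in the setting of Theorem 4.1 a maximally efficient face may have no relative interior point from which to argue.

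EXAMPLE 4.1. Let $V=W$ be the space of finitely supported real sequences, let $D$ be the identity, and let $P$ consist of the nonzero nonnegative sequences. Let $X=\{x \mid x\geqslant0,\ \sum_i x_i\leqslant 1\}$. Then $X_E=\{x\in X \mid \sum_i x_i=1\}$ is a face, so it is the only maximally efficient face. Given $x\in X_E$, choose $i$ with $x_i=0$. The segment from the $i$th unit vector to $x$ lies in $X_E$ and cannot be prolonged beyond $x$ within $X$. Thus $X_E$ has empty relative interior, even in the algebraic sense.

Now return to a nonempty convex set $X\subseteq\mathbb{R}^n$ and the usual ordering of $\mathbb{R}^p$, but replace $D$ by a map $f:X\to\mathbb{R}^p$ with concave components. Let $Y=f[X]$, let $X_E=\{x\in X \mid f(x)\in Y_E\}$, and let

$$Y^{\leqslant}=\{y\in\mathbb{R}^p \mid y\leqslant f(x)\text{ for some }x\in X\}.$$

By concavity, $Y^{\leqslant}$ is convex. Since it contains $Y$ and each of its points lies below a point of $Y$, its efficient set is $Y_E$.

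Benson [2] remarks, without giving statements, that many of his results extend to this problem by way of $Y^{\leqslant}$. For the correspondence theorem, the faces of $X$ must be replaced by other sets (see Example 4.2).

DEFINITION 4.1. An *efficient piece* is a nonempty convex subset of $X_E$ on which $f$ is affine. It is *maximal* when no other efficient piece contains it.

THEOREM 4.2. *Suppose that the components of $f$ are concave on $X$. Then $F\mapsto f[F]$ and $G\mapsto G^*=\{x\in X \mid f(x)\in G\}$ are mutually inverse bijections between the maximal efficient pieces and the maximally efficient faces of $Y^{\leqslant}$.*

*Proof.* Let $G$ be an efficient face of $Y^{\leqslant}$. Since $G\subseteq Y_E\subseteq f[X]$, we have $f[G^*]=G$ and $\emptyset\neq G^*\subseteq X_E$. For $a,b\in G^*$ and $\lambda\in(0,1)$,

$$f(\lambda a+(1-\lambda)b)\geqslant\lambda f(a)+(1-\lambda)f(b)\in G.$$

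The right-hand side is efficient, so equality holds. Thus $G^*$ is convex and $f$ is affine on it; that is, $G^*$ is an efficient piece.

Next, if $F$ is an efficient piece, then $f[F]$ is a nonempty convex subset of $Y_E$. By Lemma 3.1, it lies in an efficient face of $Y^{\leqslant}$.

These are the analogues of Proposition 2.1 and of (4), the only facts used in proving parts (a)–(c) of Theorem 3.1. That proof therefore applies with $f$, $Y^{\leqslant}$ and efficient pieces in place of $D$, $Y$ and efficient faces of $X$. □

EXAMPLE 4.2. Let $X=[-1,2]$ and $f(x)=(-x^2,-(x-1)^2)$. Then $X_E=[0,1]$, which contains no face of $X$. Since the components of $f$ are strictly concave, the efficient pieces are the singletons in $[0,1]$. By Theorem 4.2, $Y^{\leqslant}$ has infinitely many maximally efficient faces, although $X$ has none.

## 5. Some Conclusions

The correspondence between maximally efficient faces in problem (MLC) follows from two facts. The pre-image of an efficient face of $Y$ is an efficient face of $X$, and every nonempty convex subset of $Y_E$ lies in an efficient face of $Y$. The first is immediate, and the second reduces to identity (3) and the definition of efficiency.

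The same two facts show that every nonempty convex subset of $X_E$ or of $Y_E$ lies in an efficient face. Hence the maximally efficient faces in problem (MLC) are exactly the maximal nonempty convex subsets of these two sets. This explains why maximal faces survive a mapping that may destroy the rest of the facial structure.
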